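# Regret of Information-Thresholded Gaussian Process Bandits via One Random Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization with a Gaussian process (GP) prior becomes costly as observations accumulate. Bedi, Peddireddy, Aggarwal, Sadler and Koppel limit this cost by sampling only those actions whose conditional entropy passes a threshold. Their main theorem bounds the regret of the resulting upper confidence bound (UCB) method on finite and continuous action sets. We give a short proof of both cases that uses no confidence bands and no discretization. The selected action is compared with a single uniformly random action, and one Gaussian tail inequality is applied to the difference of their payoffs. The proof keeps the original exploration parameters and gives a slightly smaller bound. Separately, we prove the accompanying bound on the size of the posterior under the same hypotheses, except on one-dimensional intervals, where we show that it can fail.

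## 1 Introduction

Bayesian optimization seeks the maximum of an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations, with a posterior distribution deciding where to look next. If $\mathbf x^*$ maximizes $f$, the actions $\mathbf x_1,\mathbf x_2,\dots$ are judged by their *regret*

$$
\mathbf{Reg}_T:=\sum_{t=1}^T r_t,\qquad r_t:=f(\mathbf x^*)-f(\mathbf x_t). \tag{1.1}
$$

For a GP prior, Srinivas et al. (2012) bounded the regret of the UCB rule in terms of the maximum information gain. Their algorithm stores every observation. Bedi et al. (2020) skip the uninformative ones, and their Theorem 3.2 quantifies the additional regret. That theorem is the subject of this paper.

Its proof adapts the argument of Srinivas et al. and passes through eight lemmas. On a continuous set, it builds a sequence of grids and establishes confidence intervals at the selected actions and at all grid points. It then rounds $\mathbf x^*$ to each grid in turn. We know of no simpler earlier proof.

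The same construction remains in use. Wang et al. (2026) tighten the GP-UCB analysis with one-sided intervals but retain the grids, and Contal and Vayatis (2016) refine discretization into chaining. Other recent approaches concern different algorithms and expected regret. Roy et al. (2026) analyze Thompson sampling without discretization, and Zheng (2026) replaces the prescribed exploration parameter by a random one computed from the posterior.

The grids are needed because $\mathbf x^*$ depends on $f$, so that $f(\mathbf x^*)$ is in general not Gaussian. We work instead with a uniformly random action $\mathbf z$, independent of $f$. Given $\mathbf z$ and the past, the gap $f(\mathbf z)-f(\mathbf x_t)$ is Gaussian, and the UCB rule makes it very unlikely to be large. On the other hand, $\mathbf z$ has a known chance of being nearly optimal, in which case large regret forces a large gap. Comparing these two probabilities bounds the regret of each round.

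The contributions are the following:

- We prove both statements of the regret theorem from one scalar tail bound and one deterministic sum (Theorem 3.2). The whole argument is in Appendix C.
- The bound holds for every compression budget and all horizons at once. Its leading factor $\sqrt T$ is replaced by the square root of the number of stored points.
- Independently of the regret proof, we bound the number of stored points and correct the previously stated rate in dimension one (Theorem 3.1).

Several ingredients are borrowed. The comparison of posterior variance with information gain is from Srinivas et al. (2012), and the split into retained and skipped rounds is from Bedi et al. (2020). Shrinking a convex set toward an optimizer to find many near-optimal points is the device of Blum and Kalai (1999), also used by Hazan et al. (2007). Averaging in place of a union bound is familiar from PAC-Bayesian analysis (McAllester, 1999). Bounding payoff differences directly is familiar from best-arm identification (Soare et al., 2014). What we add is their combination into a proof that needs neither bands nor grids and loses nothing in the constants.

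## 2 Gaussian Process Bandits

**Gaussian Processes:** Let $\mathcal X\subset\mathbb R^d$ be compact, and let $f$ be a zero-mean GP with continuous kernel $\kappa$. As in both Srinivas et al. and Bedi et al., we normalize $\kappa(\mathbf x,\mathbf x)\le1$. An observation at $\mathbf x$ equals $f(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

A *dictionary* $\mathbf D=(\mathbf d_1,\dots,\mathbf d_M)$ is a list of actions, possibly with repetitions. Write $\mathbf y_{\mathbf D}$ for its observations, $\mathbf K_{\mathbf D}=[\kappa(\mathbf d_i,\mathbf d_j)]_{ij}$ and $\mathbf k_{\mathbf D}(\mathbf x)=[\kappa(\mathbf d_i,\mathbf x)]_i$. The posterior mean and variance are

$$
\begin{aligned}
\mu_{\mathbf D}(\mathbf x)&=\mathbf k_{\mathbf D}(\mathbf x)^\top(\mathbf K_{\mathbf D}+\sigma^2\mathbf I)^{-1}\mathbf y_{\mathbf D},\\
\sigma^2_{\mathbf D}(\mathbf x)&=\kappa(\mathbf x,\mathbf x)-\mathbf k_{\mathbf D}(\mathbf x)^\top(\mathbf K_{\mathbf D}+\sigma^2\mathbf I)^{-1}\mathbf k_{\mathbf D}(\mathbf x).
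\end{aligned}\tag{2.1}
$$

Let $\mathbf D_t$ be the dictionary after round $t$, with posterior parameters $\mu_t,\sigma_t$. Its length $M_t$ is the *model order*.

**Information Gain:** The largest mutual information between $f$ and observations at $M$ fixed actions is

$$
\gamma_M:=\max_{\mathbf D\in\mathcal X^M}\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_{\mathbf D}),\qquad\gamma_0:=0. \tag{2.2}
$$

**Compression Statistic:** For the action selected in round $t$, put

$$
s_t:=\sigma_{t-1}(\mathbf x_t),\qquad g_t:=\tfrac12\log(1+\sigma^{-2}s_t^2). \tag{2.3}
$$

Thus $g_t$ is the conditional entropy of the prospective observation minus the entropy of the noise. The method of Bedi et al. compares it with a budget $\epsilon\ge0$.

> **Algorithm 1 (Compressed GP-UCB).** Take parameters $\beta_t\ge0$ and an empty dictionary $\mathbf D_0$. For $t=1,2,\dots$:
>
> 1. Choose $\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal X}\{\mu_{t-1}(\mathbf x)+\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x)\}$, breaking ties by a fixed measurable rule.
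> 2. If $g_t>\epsilon$, take an observation at $\mathbf x_t$ and append it to the dictionary. The round is *retained*.
> 3. Otherwise observe nothing and set $\mathbf D_t=\mathbf D_{t-1}$. The round is *skipped*.

Both kinds of round count toward the regret (1.1). With $\theta:=e^{2\epsilon}-1$, a round is retained exactly when $s_t^2>\sigma^2\theta$.

## 3 Regret and Model Order

We consider the two settings of Bedi et al.

**(i) Finite decision set.** The set $\mathcal X$ has $X$ elements.

**(ii) General decision set.** The set $\mathcal X\subset[0,r]^d$ is compact and convex, the sample paths are differentiable, and there are $a,b>0$ such that

$$
\mathbb P\Big\{\sup_{\mathbf x\in\mathcal X}|\partial f/\partial x_j|>L\Big\}\le ae^{-(L/b)^2}\qquad(L>0,\ j=1,\dots,d). \tag{3.1}
$$

Bedi et al. state convexity at the start of their proof. Remark C.1 treats nonconvex sets.

We first record how much the algorithm stores. The regret theorem does not depend on this result.

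**Theorem 3.1 (Model order).** *For every $\epsilon>0$, the quantity $M_\infty:=\sup_TM_T$ has a finite deterministic upper bound. In setting (i),*

$$M_\infty\le X\lceil2/\theta\rceil.$$

*In setting (ii), $M_\infty=\mathcal O(\theta^{-1-d/2})$ as $\epsilon\to0$. For the squared exponential kernel on $[0,1]$ and any sequence $\beta_t\to\infty$, we have $\theta M_\infty\to\infty$ as $\epsilon\to0$.*

The proof is in Appendix B. Theorem 3.1 of Bedi et al. asserts the rate $\mathcal O(\theta^{-d})$ uniformly in $T$. Our upper bounds imply that rate in setting (i), and in setting (ii) when $d\ge2$. The last assertion shows that it can fail when $d=1$.

We turn to the main result.

**Theorem 3.2 (Regret of Compressed GP-UCB).** *Let $\delta\in(0,1)$, $\epsilon\ge0$ and $C_1:=8/\log(1+\sigma^{-2})$.*

*(i) For a finite decision set, put $\Delta=0$ and run Algorithm 1 with*

$$\beta_t=2\log\frac{Xt^2\pi^2}{6\delta}.$$

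*(ii) For a general decision set, put $\Delta=\pi^2/6$, fix any $c\ge1$, and run Algorithm 1 with*

$$\beta_t=2\log\frac{ct^2\pi^2}{3\delta}+2d\log\Big(t^2dbr\sqrt{\log(4da/\delta)}\Big).$$

*In either case, with probability at least $1-\delta$, every $T\ge1$ satisfies*

$$
\mathbf{Reg}_T\le\sqrt{C_1\beta_T}\,\Big(\sqrt{M_T\gamma_{M_T}}+(T-M_T)\sqrt\epsilon\Big)+\Delta. \tag{3.2}
$$

*In particular, for a given $T$ and $\epsilon=\frac12\log(1+T^{-\alpha})$ with any $\alpha>0$,*

$$
\mathbb P\Big\{\mathbf{Reg}_T\le\sqrt{C_1T\beta_T\gamma_{M_T}}+T\sqrt{\log(1+T^{-\alpha})}\sqrt{C_1\beta_T}+\Delta\Big\}\ge1-\delta. \tag{3.3}
$$

Inequality (3.3) is Theorem 3.2 of Bedi et al. Their formula in (ii) has the symbol $X$ in place of $c$, although the set is infinite. The corresponding formula of Srinivas et al. has $c=2$. Allowing every $c\ge1$ covers either convention. As always, $\beta_t$ must be real and nonnegative for the algorithm to be defined.

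Table 1 compares the original proof with the one in Appendix C.

| Task | Original proof | Present proof |
|---|---|---|
| Control the posterior error | Separate confidence bounds on the finite set, the selected actions and the grids | One tail bound for one payoff difference |
| Reach $\mathbf x^*$ in a continuous set | A grid for each round, a union bound over it, and a confidence bound at the rounded maximizer | A copy of $\mathcal X$ scaled by $\lambda$ has relative volume at least $\lambda^d$ |
| Sum over rounds | Entropy chain rule and Cauchy–Schwarz | The same idea, in determinant form |

*Table 1: The steps of the two proofs.*

Dropping the grids also removes their side conditions. The number of points per axis had to be a positive integer, and the points had to lie in $\mathcal X$.

Together, the two theorems make regret and storage sublinear at the same time.

**Corollary 3.3.** *In Theorem 3.2(i), take $\epsilon=\frac12\log(1+T^{-1/2})$. Then $M_T\le X\lceil2\sqrt T\rceil$, and with probability at least $1-\delta$,*

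$$\mathbf{Reg}_T\le\sqrt{\beta_T}\,\Big(2X\lceil2\sqrt T\rceil+\sqrt{C_1/2}\;T^{3/4}\Big).$$

## 4 Conclusions

The regret bound for Compressed GP-UCB does not require the posterior to be accurate at many points simultaneously. It is enough that a random action rarely beats the selected one by much. The action set then enters only through the chance that a random action is nearly optimal. Taking $\epsilon=0$ gives the same short proof for Theorems 1 and 2 of Srinivas et al. (2012). We have not treated the separate result of Bedi et al. on expected improvement.

## References

- A. S. Bedi, D. Peddireddy, V. Aggarwal, B. M. Sadler and A. Koppel. Regret and belief complexity trade-off in Gaussian process bandits via information thresholding. arXiv:2003.10550, 2020.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- E. Contal and N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.
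- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error and posterior variance bounds for Gaussian process regression with application to safe control. arXiv:2101.05328, 2021.
- D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
- C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
- S. Shekhar and T. Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447, 2017.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NIPS*, 2014.
- N. Srinivas, A. Krause, S. M. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory* 58, 2012. See also arXiv:0912.3995.
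- H. Wang, J. Wang and Q. Wei. Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization. arXiv:2605.22561, 2026.
- Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

# Appendix

## A Preliminaries

Given the history before round $t$, the function $f$ is a GP with mean $\mu_{t-1}$ and pointwise variance $\sigma_{t-1}^2$. Indeed, each action and each decision to sample is determined by the preceding history. A round therefore reveals either nothing or a noisy value at a known point. The claim follows by induction from ordinary Gaussian conditioning (Rasmussen and Williams, 2006, Ch. 2).

A Gaussian variable with mean $m$ and standard deviation $v\ge0$ exceeds $m+uv$ with probability at most $\frac12e^{-u^2/2}$, for every $u\ge0$. The factor $\frac12$ is needed only in Remark C.1.

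The uniform distribution on a convex set means normalized volume in its affine hull.

## B Proof of Theorem 3.1

**Upper bounds.** We bound the variance using nearby observations only, in the spirit of Shekhar and Javidi (2017) and Lederer et al. (2021). By compactness and the continuity of $\kappa$, we can partition $\mathcal X$ into finitely many cells, say $N$, within each of which

$$\mathbb E\big(f(\mathbf x)-f(\mathbf x')\big)^2\le\sigma^2\theta/2.$$

Consider a fixed list $\mathbf D$ with $n\ge2/\theta$ entries in the cell of $\mathbf x$. The average of the observations at those entries predicts $f(\mathbf x)$ with mean squared error at most $\sigma^2\theta/2+\sigma^2/n\le\sigma^2\theta$. The posterior mean does at least as well, so $\sigma_{\mathbf D}^2(\mathbf x)\le\sigma^2\theta$.

This inequality depends only on the list, so it also applies to the dictionaries of Algorithm 1. A cell with $\lceil2/\theta\rceil$ entries therefore receives no more, and

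$$M_\infty\le N\lceil2/\theta\rceil.$$

In setting (i), use singletons as cells. In setting (ii), (3.1) shows that $\Lambda:=\max_j\sup|\partial f/\partial x_j|$ has a finite second moment. The mean value theorem gives $\mathbb E(f(\mathbf x)-f(\mathbf x'))^2\le\mathbb E[\Lambda^2]\,\|\mathbf x-\mathbf x'\|_1^2$. Cubes of side proportional to $\sqrt\theta$ then give $N=\mathcal O(\theta^{-d/2})$.

**Lower bound.** Let $\mathbf D$ be the final dictionary. Every sufficiently late round is skipped, so for large $t$ the selection rule gives

$$\sigma_{\mathbf D}(\mathbf x)\le\sigma\sqrt\theta+2\|\mu_{\mathbf D}\|_\infty/\sqrt{\beta_t}\qquad(\mathbf x\in\mathcal X).$$

Letting $t\to\infty$ yields $\sigma_{\mathbf D}^2\le\sigma^2\theta$ everywhere.

In the reproducing kernel Hilbert space of $\kappa$, put

$$\phi(\mathbf x)=\kappa(\mathbf x,\cdot),\qquad S=\sum_i\phi(\mathbf d_i)\otimes\phi(\mathbf d_i),\qquad Q=(I+\sigma^{-2}S)^{-1}.$$

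The Woodbury identity turns (2.1) into $\sigma_{\mathbf D}(\mathbf x)=\|Q^{1/2}\phi(\mathbf x)\|$. The operator $I-Q=\sigma^{-2}QS$ is positive semidefinite of finite rank, and

$$\operatorname{tr}(I-Q)=\sigma^{-2}\sum_i\sigma_{\mathbf D}^2(\mathbf d_i)\le\theta M_\infty.$$

For the squared exponential kernel, the vectors $\phi(\mathbf x)$ span an infinite-dimensional space. Fix $k$ orthonormal vectors $e_1,\dots,e_k$, each a finite linear combination of them. Let $A_j$ be the sum of the absolute values of the coefficients of $e_j$. The triangle inequality gives $\|Q^{1/2}e_j\|\le A_j\sigma\sqrt\theta$. Hence

$$\theta M_\infty\ge\sum_{j=1}^k\langle e_j,(I-Q)e_j\rangle\ge k-\sigma^2\theta\sum_{j=1}^kA_j^2.$$

Let $\theta\to0$ and then $k\to\infty$. ∎

## C Proof of Theorem 3.2

Both statements follow from the same two inequalities.

**One tail bound.** Draw $\mathbf z$ uniformly from $\mathcal X$, independently of $f$ and the entire run. Given $\mathbf z$ and the history before round $t$, the gap $f(\mathbf z)-f(\mathbf x_t)$ is Gaussian. By the selection rule and the triangle inequality in $L^2$, its mean $m$ and standard deviation $v$ satisfy

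$$
m=\mu_{t-1}(\mathbf z)-\mu_{t-1}(\mathbf x_t)\le\sqrt{\beta_t}\,\big(s_t-\sigma_{t-1}(\mathbf z)\big),\qquad v\le s_t+\sigma_{t-1}(\mathbf z).
$$

Thus $m+\sqrt{\beta_t}\,v\le2\sqrt{\beta_t}\,s_t$, and so

$$
\mathbb P\big\{f(\mathbf z)-f(\mathbf x_t)>2\sqrt{\beta_t}\,s_t\big\}\le e^{-\beta_t/2}. \tag{C.1}
$$

**One sum.** Since $s_t^2\le1$, concavity of the logarithm gives $2g_t\ge s_t^2\log(1+\sigma^{-2})$. Equivalently, $2s_t\le\sqrt{C_1g_t}$.

By the Schur complement formula and (2.1), a retained round multiplies $\det(\mathbf I+\sigma^{-2}\mathbf K_{\mathbf D})$ by $1+\sigma^{-2}s_t^2=e^{2g_t}$. The $M_T$ retained values of $g_t$ therefore sum to at most $\gamma_{M_T}$. Each skipped value is at most $\epsilon$. Using $\beta_t\le\beta_T$ and Cauchy–Schwarz on the retained rounds, we get

$$
\sum_{t=1}^T2\sqrt{\beta_t}\,s_t\le\sqrt{C_1\beta_T}\,\Big(\sqrt{M_T\gamma_{M_T}}+(T-M_T)\sqrt\epsilon\Big). \tag{C.2}
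$$

### C.1 Proof of statement (i)

Let $B_t:=\{r_t>2\sqrt{\beta_t}\,s_t\}$. Given $f$ and the run, $\mathbf z$ maximizes $f$ with probability at least $1/X$. If it does and $B_t$ holds, the event in (C.1) occurs. Hence

$$\mathbb P(B_t)\le Xe^{-\beta_t/2}=\frac{6\delta}{\pi^2t^2}.$$

These bounds sum to $\delta$. When no $B_t$ occurs, (C.2) gives (3.2). ∎

### C.2 Proof of statement (ii)

Put $L=b\sqrt{\log(4da/\delta)}$, and let $G$ be the event that $f$ is $L$-Lipschitz for $\|\cdot\|_1$. By (3.1) and the mean value theorem, $\mathbb P(G^c)\le\delta/4$. Fix $t$ and set

$$\lambda:=\frac1{t^2drL},\qquad B_t:=G\cap\{r_t>2\sqrt{\beta_t}\,s_t+t^{-2}\}.$$

If $\lambda\ge1$, then $B_t$ is empty, because $r_t\le Ldr\le t^{-2}$ on $G$.

If $\lambda<1$, the set $(1-\lambda)\mathbf x^*+\lambda\mathcal X$ lies in $\mathcal X$. Given $f$ and the run, it contains $\mathbf z$ with probability at least $\lambda^d$. Its points are within $\ell_1$-distance $\lambda dr$ of $\mathbf x^*$, so on $G$ their payoffs are at least $f(\mathbf x^*)-t^{-2}$. If it contains $\mathbf z$ and $B_t$ holds, the event in (C.1) therefore occurs. Hence

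$$\mathbb P(B_t)\le\lambda^{-d}e^{-\beta_t/2}=\frac{3\delta}{c\pi^2t^2}.$$

These bounds sum to at most $\delta/2$. With probability at least $1-3\delta/4$, then, $G$ holds and no $B_t$ occurs. On that event, (C.2) and $\sum_tt^{-2}=\pi^2/6$ give (3.2).

In both settings, (3.3) follows from (3.2) because $0\le M_T\le T$ and $\epsilon\le\log(1+T^{-\alpha})$. This completes the proof of Theorem 3.2. ∎

**Remark C.1 (Nonconvex sets).** Without convexity, (3.1) alone does not suffice. Let $f$ take independent standard normal constant values on $n$ disjoint closed intervals in $[0,1]$. Then (3.1) holds with $a=b=1$, yet $r_1\to\infty$ in probability as $n\to\infty$.

The original proof uses (3.1) only to obtain a Lipschitz bound. If we assume continuous paths and $\mathbb P(G^c)\le\delta/4$ directly, our proof covers every compact $\mathcal X\subset[0,r]^d$ with the same constants. Draw $\mathbf u$ uniformly from $[0,r]^d$, and let $\mathbf z$ be its lexicographically first $\ell_1$-nearest point in $\mathcal X$. Inequality (C.1) still holds, since it used only the independence of $\mathbf z$.

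For $\lambda<1$, the point $\mathbf u$ falls in the cube $(1-\lambda)\mathbf x^*+\lambda[0,r]^d$ with probability $\lambda^d$. Given $f$ and this event, the distances $|u_j-x_j^*|$ are independent, and each is stochastically dominated by a uniform variable on $[0,\lambda r]$. A sum of $d$ independent such uniforms has median $\lambda dr/2$. Thus

$$\|\mathbf z-\mathbf x^*\|_1\le2\|\mathbf u-\mathbf x^*\|_1\le\lambda dr$$

with probability at least $\lambda^d/2$. The factor $\frac12$ left unused in (C.1) pays for this loss.

### C.3 Proof of Corollary 3.3

Here $\theta=T^{-1/2}$, so Theorem 3.1 gives the bound on $M_T$. Hadamard's inequality gives $\gamma_M\le\frac M2\log(1+\sigma^{-2})$, and hence $\sqrt{C_1M_T\gamma_{M_T}}\le2M_T$. Insert this and $\epsilon\le\frac12T^{-1/2}$ into (3.2). ∎
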